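# Choosing Covariates for Direct Effects: The Limits of Piecemeal Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheapest adjustment set for a total effect can be found from a causal diagram in polynomial time. Natural direct effects call for several adjustments, and the graphical criterion of Pearl (2001) allows these to use four different sets. This paper shows how far that criterion can be turned into an efficient procedure. Deciding whether the four sets exist is NP-complete once a single measurable intermediate variable lies outside the mediator set, and takes linear time when none does. A strictly more general criterion can always be decided in linear time. Unless P = NP, however, no polynomial-time method, whatever estimand it uses, can keep the number of measured variables within a factor $2^{(\log n)^{1-\varepsilon}}$ of the number that Pearl's criterion needs in a diagram with $n$ nodes. If one set must deconfound the treatment for both mediator and outcome, one of Pearl's conditions can be dropped, and the cheapest such design can be approximated within $4/3$. Under the Unique Games Conjecture, improving this constant is NP-hard.

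## 1 INTRODUCTION

An identification criterion serves two purposes. It certifies a set of covariates that an investigator has proposed, and it guides the investigator who has yet to decide what to measure. For total effects, the back-door criterion serves both, since admissible sets, including the cheapest, can be found in polynomial time (van der Zander et al. 2019).

For natural direct effects, the best-known method adjusts for one set of covariates throughout (Imai et al. 2010; Shpitser and VanderWeele 2011). Corollary 1 of Pearl (2001) is more flexible. It asks for four sets, each assigned to a different source of confounding, and it can succeed where every single set fails (Pearl 2012, 2014). We call this method *piecemeal adjustment*. The corollary explains how to check four given sets, but not how to find them. The complete theory of Shpitser (2013) decides whether the effect is identified from a given collection of variables. It does not decide whether the four sets exist, nor which variables are worth measuring.[1]

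This paper addresses both questions, for acyclic diagrams with a prescribed set of mediators. We show that the existence of the four sets is NP-complete, and that this difficulty disappears when the criterion is suitably weakened. We then exhibit a difficulty that no weakening can remove: it is NP-hard to identify the effect, by any formula, from nearly as few measurements as the best piecemeal design uses. Finally, we give a criterion that includes single-set adjustment and whose cheapest design can be approximated within $4/3$. This factor is the best possible if the Unique Games Conjecture holds and P ≠ NP.

Section 2 explains the source of these phenomena. Sections 3.1 and 3.2 fix notation and review the criterion. Section 3.3 settles its complexity, and Section 3.4 presents the weaker criterion. Section 3.5 proves the general lower bound on measurement, while Sections 3.6 and 3.7 establish the threshold $4/3$.

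---

[1] Steen and Vansteelandt (2018) compare these approaches. The closest hardness results known to us concern other tasks: finding the conditioning set of a given instrument (van der Zander et al. 2015), and choosing interventions of least cost (Akbari et al. 2022).

## 2 CONCEPTUAL ANALYSIS

### 2.1 Joint versus piecemeal adjustment

Suppose that job training $X$ affects earnings $Y$ both directly and through certification $Z$. Let work history $a$ affect earnings, and let a caseworker's referral $e$ affect training. Suppose also that hidden factors, drawn as double arrows, form the chain

$$X\leftrightarrow a\leftrightarrow e\leftrightarrow Z .$$

We must adjust for $a$ to learn how training affects earnings, and for $e$ to learn how it affects certification. Adjusting for both opens the chain. Piecemeal adjustment succeeds because it uses each covariate only where it is needed. Examples of this kind are due to Pearl (2012, 2014).

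### 2.2 The burden of a shared set

One of the four sets must block confounding between mediator and outcome, and this set enters every adjustment. A path $Y\leftarrow a\leftrightarrow b\to Z$ can be blocked at either $a$ or $b$. Choosing $a$ may help to open a chain between treatment and mediator, while choosing $b$ may help to open one between treatment and outcome. With many paths and chains, these choices encode a hard coloring problem. The remedy is to split the shared set, conditioning the outcome on $a$ and the mediator on $b$.

### 2.3 Implications for study design

A budget raises a more persistent problem. Measuring one confounder may excuse us from conditioning on a collider elsewhere. Several such measurements together may break a chain, and each measurement may help with many chains. The resulting covering problem belongs to the diagram itself, so a better estimand cannot avoid it. An investigator who wants a guarantee on cost must therefore compete with a narrower class of designs. We consider those that first emulate a randomized trial of $X$, and then analyze mediation within that trial.

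## 3 FORMAL ANALYSIS

### 3.1 Notation

Let $G$ be the directed acyclic graph of a structural model with finite-valued variables and independent errors. Hidden common causes appear as nodes, and each node is marked *measurable* or not. We write $a\leftrightarrow b$ for an unmeasurable root whose only children are $a$ and $b$. Every node counts as its own ancestor and descendant.

An *intermediate* variable is an interior node of a directed path from the treatment $X$ to the outcome $Y$. We are given a nonempty set $Z$ of intermediate variables, and the target is

$$NDE(x,x^*;Y)=E(Y_{x,Z_{x^*}})-E(Y_{x^*}).$$

The second term is the first evaluated at $x=x^*$. The variables $X,Y,Z$ are always measured, and the distribution of the measured variables is assumed strictly positive. A *covariate* is a measurable nondescendant of $X$, and $C$ is the set of all covariates. A diagram is *simple* if $Z$ is one variable, the arrows $X\to Z\to Y$ and $X\to Y$ are present, and $X$ has no further descendants.

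Let $H=G_{\underline{XZ}}$ be $G$ without the arrows leaving $X$ and $Z$. Ancestors, written $An(\cdot)$, are taken in $H$. We put

$$A=An(X,Y,Z),\qquad B=An(Y,Z).$$

Let $H[S;W]$ be the subgraph of $H$ induced on $S$, with the arrows leaving $W$ deleted. Connectivity in this graph ignores directions. We use the following form of $d$-separation (Darwiche 2009, Chapter 4), which is valid in any acyclic graph:

> $(P\perp\!\!\!\perp Q\mid W)_H$ holds if and only if $P$ is disconnected from $Q$ in the *test graph* $H[An(P,Q,W);W]$.

Shrinking $S$ or enlarging $W$ turns $H[S;W]$ into a subgraph, and so preserves disconnection.

### 3.2 Piecemeal Adjustment (review)

**Definition 1** (*Piecemeal design; Pearl 2001, Corollary 1*)
A piecemeal design consists of covariate sets $W_0,W_1,W_3$ and a set $W_2$ of measurable nondescendants of $Z$ in $G$, other than $X$, such that

(i) $(Y\perp\!\!\!\perp Z\mid W_0)_H$

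(ii) $(Y\perp\!\!\!\perp X\mid W_0,W_1)_H$

(iii) $(Y\perp\!\!\!\perp Z\mid X,W_0,W_1,W_2)_H$

(iv) $(Z\perp\!\!\!\perp X\mid W_0,W_3)_H$.

The sets may overlap. The design is *joint* if $W_1=W_2=W_3=\emptyset$.

Pearl states (ii), (iii) and (iv) in $G_{\underline X\overline Z}$, $G_{\underline Z}$ and $G_{\underline X}$, respectively. The two versions are equivalent. For (iii), the test graphs coincide. For (ii) and (iv), an open path from $X$ can first reach $Z$ only along an arrow into $Z$. Otherwise it would contain a collider descending from $Z$, and no covariate descends from such a collider. Hence the open paths in (ii) avoid $Z$, and those in (iv), stopped at their first node in $Z$, lie in $H$.

By Theorem 1 of Pearl (2001), condition (i) gives

$$E(Y_{x,Z_{x^*}})=\sum_{w_0,z}E(Y_{xz}\mid w_0)\,P(Z_{x^*}=z\mid w_0)\,P(w_0).\tag{1}$$

Whether or not (i) holds, conditions (ii) and (iii) give (2), and (iv) gives (3) (Pearl and Robins 1995). Sums run over variables not already fixed.

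$$E(Y_{xz}\mid w_0)=\sum_{w_1,w_2}E(Y\mid x,z,w_0,w_1,w_2)\,P(w_2\mid x,w_0,w_1)\,P(w_1\mid w_0)\tag{2}$$

$$P(Z_{x^*}=z\mid w_0)=\sum_{w_3}P(z\mid x^*,w_0,w_3)\,P(w_3\mid w_0)\tag{3}$$

We will also use the *counterfactual reading* of $H$ (Richardson and Robins 2013). If the arrows leaving $X$ and $Z$ are made to carry constants $x$ and $z$, the resulting model has graph $H$. In it, $X$ and the covariates keep their values, $Y$ becomes $Y_{xz}$, and the event $Z=z$ becomes $Z_x=z$.

### 3.3 Piecemeal Adjustment: Complexity

Let $K_Y$ be the component of $Y$ in $H[B;C]$, and let $K_Z$ be the union of the components that meet $Z$. Define

$$C_Y=C\cap An(K_Y),\qquad C_Z=C\cap An(K_Z),\qquad C_X=C\cap An(X).$$

These sets are computable in linear time. The first two play the role of the nearest separators of van der Zander et al. (2015).

**Lemma 1** *Suppose that a covariate set $W_0$ satisfies (i).*

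*(a) $K_Y$ and $K_Z$ are disjoint. $K_Y$ is a component of $H[B;C_Y]$, and $K_Z$ is a union of components of $H[B;C_Z]$. In particular, both $C_Y$ and $C_Z$ satisfy (i).*

*(b) If $(W_0,W_1)$ satisfies (ii) for some covariate set $W_1$, so does $(C_Y,C_X)$. If $(W_0,W_3)$ satisfies (iv) for some covariate set $W_3$, so does $(C_Z,C_X)$.*

**Proof**
The graph $H[B;C]$ is a subgraph of the test graph of (i), so $K_Y$ and $K_Z$ are disjoint. An arrow touching $K_Y$ has its tail in $An(K_Y)$. It is therefore deleted in $H[B;C_Y]$ exactly when it is deleted in $H[B;C]$. The same argument applies to $K_Z$, proving (a).

Next, $K_Y\subseteq An(Y,W_0)$. Indeed, a node of $K_Y$ outside this set would have a directed path to $Z$ that avoids $W_0$, and this would connect $Y$ to $Z$ in the test graph of (i). Consequently,

$$An(X,Y,C_Y,C_X)\subseteq An(X,K_Y)\subseteq An(X,Y,W_0).$$

Every covariate in the middle set belongs to $C_Y\cup C_X$. Thus the test graph of (ii) for $(C_Y,C_X)$ is a subgraph of that for $(W_0,W_1)$. The proof for (iv) is symmetric. □

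In words, $C_Y$ is the best shared set for the outcome and $C_Z$ is the best for the mediator. The difficulty arises when we must compromise between them.

**Theorem 1** (*Existence of a piecemeal design*)

*(a) If every measurable intermediate variable belongs to $Z$, one can find a piecemeal design, or determine that none exists, in linear time.*

*(b) In general, deciding whether a piecemeal design exists is NP-complete. This holds even if $Z$ is a single variable and there is only one other intermediate variable.*

**Proof**
(a) Suppose that a design exists. By assumption $W_2\cap A\subseteq C$, so (iii) implies that $Y$ is disconnected from $Z$ in $H[A;C]$. In that graph, $X$ is then disconnected from $Y$ or from all of $Z$. In the first case take

$$W_0=C_Z,\qquad W_3=C_X,\qquad W_1=W_2=C\cap A.$$

Lemma 1 gives (i) and (iv), and the test graphs of (ii) and (iii) are subgraphs of $H[A;C]$. In the second case, the same reasoning applies to

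$$W_0=C_Y,\qquad W_1=C_X,\qquad W_2=W_3=C\cap A.$$

It therefore suffices to test these two candidates.

(b) Membership in NP is clear. We reduce from the following NP-complete problem (Lovász 1973): given a family of triples of indices, color the indices red and blue so that no triple is monochromatic.

Begin with $X\to L\to Z\to Y$ and $X\to Y$, where $L$ is measurable. For each index $i$, add covariates $a_i,b_i$ with

$$Y\leftarrow a_i\leftrightarrow b_i\to Z.\tag{4}$$

For each triple $r=\{i,j,k\}$ and each $l\in r$, add covariates $a_l^r\to a_l$ and $b_l^r\to b_l$. We call $a_l$ and all the $a_l^r$ the $a$-nodes of index $l$, and define $b$-nodes likewise. Finally, add two chains for each triple:

$$X\leftrightarrow a_i^r\leftrightarrow\circ\leftrightarrow a_j^r\leftrightarrow\circ\leftrightarrow a_k^r\leftrightarrow\circ\leftrightarrow L,\tag{5}$$

$$X\leftrightarrow b_i^r\leftrightarrow\circ\leftrightarrow b_j^r\leftrightarrow\circ\leftrightarrow b_k^r\leftrightarrow\circ\leftrightarrow Y.\tag{6}$$

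Each $\circ$ is a new covariate, called a *spacer*, whose only child is $X$.

Suppose that a design exists. By (i) and (4), $W_0$ contains $a_i$ or $b_i$ for each $i$. Color $i$ red if $a_i\in W_0$, and blue otherwise. If a triple is all red, its chain (5), followed by $L\to Z$, lies in $An(X,Z,W_0)$. No arrow of this path leaves a covariate, so (iv) fails. If a triple is all blue, its chain (6) violates (ii) in the same way. Hence the coloring is proper.

Conversely, given a proper coloring, choose:

- $W_0$: the $a$-nodes of red indices and the $b$-nodes of blue indices;
- $W_1$: the spacers and all $a$-nodes;
- $W_2$: the variable $L$ and all $b$-nodes;
- $W_3$: the spacers and all $b$-nodes.

The test graph of (i) contains neither $X$ nor any spacer. A path from $Y$ to $Z$ must therefore cross some link $a_i\leftrightarrow b_i$. But this link is the only remaining edge at $a_i$ when $i$ is red, and at $b_i$ when $i$ is blue. So (i) holds.

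In the test graph of (ii), all covariates are conditioned on, and only arrows from hidden roots remain. The $b$-nodes of red indices are absent, so every chain (6) is broken and $Y$ is disconnected from $X$. In the test graph of (iv), only arrows from hidden roots and $L\to Z$ remain. The $a$-nodes of blue indices are absent, so every chain (5) is broken. In the test graph of (iii), $Z$ is isolated. □

### 3.4 Split Adjustment: Formulation and Identification

We now remove the requirement that outcome and mediator share the same set.

**Definition 2** (*Split design*)
A split design consists of covariate sets $W_Y,W_Z$, with union $W$, and sets $W_1,W_2,W_3$ of the kinds allowed in Definition 1, such that

$$(Y\perp\!\!\!\perp Z,\,W\setminus W_Y\mid W_Y)_H\quad\text{and}\quad(Z\perp\!\!\!\perp Y,\,W\setminus W_Z\mid W_Z)_H.\tag{7}$$

In addition, (ii) and (iii) must hold with $W_0=W_Y$, and (iv) must hold with $W_0=W_Z$.

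Piecemeal designs are the split designs with $W_Y=W_Z$.

**Theorem 2** (*Identification by split adjustment*)
*A split design identifies the natural direct effect through*

$$E(Y_{x,Z_{x^*}})=\sum_{w,z}E(Y_{xz}\mid w_Y)\,P(Z_{x^*}=z\mid w_Z)\,P(w),\tag{8}$$

*whose first two factors are given by (2) and (3). One can find a split design, or determine that none exists, in linear time. Some diagrams have a split design but no piecemeal design.*

**Proof**
By weak union, (7) implies that $W$ satisfies (i), so (1) holds with $W_0=W$. By the counterfactual reading of (7), its first factor depends on $w$ only through $w_Y$, and its second only through $w_Z$. This gives (8).

Suppose that a split design exists. We claim that the following is one: $W_Y=C_Y$, $W_Z=C_Z$, $W_1=W_3=C_X$, with $W_2$ containing every node of $A$ that it is allowed to contain. By (7), each of the original sets $W_Y,W_Z$ satisfies (i). Lemma 1(b), applied to each in turn, gives (ii) and (iv) for the new sets. Lemma 1(a) gives (7), because the covariates in $K_Y$ belong to $C_Y$ and those in $K_Z$ belong to $C_Z$. The new test graph of (iii) is a subgraph of the original one. Thus only one candidate needs testing.

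Finally, consider the diagrams of Theorem 1(b). Let $W_Y$ be all $a$-nodes, $W_Z$ all $b$-nodes, $W_1=W_3$ the spacers, and $W_2=W_Z\cup\{L\}$. In the test graphs of (7), $Y$ is connected only to hidden roots, and $Z$ only to $L$ and hidden roots. All chains (6) are broken in (ii), all chains (5) are broken in (iv), and $Z$ is isolated in (iii). This is a split design even when no proper coloring exists. □

### 3.5 The Cost of Measurement: A General Lower Bound

We now give each measurable variable other than $X,Y,Z$ a nonnegative rational cost. The cost of a design is the cost of the union of its sets. To cover every possible improvement of the criterion, we place no restriction on the estimand.

**Definition 3** (*Identifying set*)
A set $M$ of measurable variables is identifying if any two models with graph $G$ that induce the same positive distribution on $M,X,Y,Z$ have the same natural direct effect.

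We use the following result of Dinur and Safra (2004). Consider monotone formulas

$$\Phi=\bigwedge_r\ \bigvee_s\ \bigwedge_{i\in J_{rs}}u_i\tag{9}$$

of size $N$, with all index ranges nonempty. For every fixed $0<\varepsilon<1$, it is NP-hard to approximate within $2^{(\log N)^{1-\varepsilon}}$ the least number of true variables in a satisfying assignment.

**Theorem 3** (*Lower bound for all estimands*)
*Fix $0<\varepsilon<1$, and consider simple diagrams with $n$ nodes, all measurable, with unit costs. Unless P = NP, no polynomial-time algorithm always finds an identifying set whose cost is at most $2^{(\log n)^{1-\varepsilon}}$ times that of the cheapest piecemeal design.*

**Proof**
We first allow hidden roots and zero costs. Given (9), with variables $u_1,\dots,u_k$, begin with $X\to Z\to Y$ and $X\to Y$. For each $i$, add covariates with

$$Y\leftarrow U_i\to a_i\to Z.$$

For each term, add a covariate $g_{rs}$ with children $a_i$, $i\in J_{rs}$. For each conjunct $r$, having $h$ terms, add the chain

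$$X\leftrightarrow g_{r1}\leftrightarrow e_{r1}\leftrightarrow\cdots\leftrightarrow g_{rh}\leftrightarrow e_{rh}\leftrightarrow Y,\tag{10}$$

where the $e_{rs}\to X$ are spacers. Each $U_i$ costs 1, and the other covariates are free.

*A satisfying assignment gives a piecemeal design.* Let $J$ index the true variables. Put

$$W_0=\{U_i:i\in J\}\cup\{a_i:i\notin J\}\cup\{g_{rs}:J_{rs}\not\subseteq J\}.$$

Let $W_1$ be the spacers, and let $W_2=W_3=\{a_1,\dots,a_k\}$. Then $Z$ is isolated in the test graphs of (iii) and (iv). In that of (i), $Y$ is connected only to its hidden parents and to $U_i,a_i$ for $i\notin J$. In that of (ii), this component also extends along the chains (10). Each chain has a node $g_{rs}$ with $J_{rs}\subseteq J$, and this node is not in $An(X,Y,W_0,W_1)$. So the component does not reach $X$, and we have a design of cost $|J|$.

*An identifying set gives a satisfying assignment.* Let $J=\{i:U_i\in M\}$, and suppose that $J$ fails conjunct $r$. Choose $i(s)\in J_{rs}\setminus J$ for each $s$, and let $I$ be the set of chosen indices. We show that $M$ is not identifying, by a parity construction of the type used by Shpitser and Pearl (2006).

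All variables are binary, and sums are modulo 2. Let $\lambda_0,\dots,\lambda_{2h}$ be the hidden roots of chain $r$, in order from $X$. Variables not specified below are independent fair coins. Let $\nu,\nu'$ be independent errors that equal 1 with probability $1/4$. In both models, each $g_{rs}$ and $e_{rs}$ on this chain is the sum of its two hidden parents, and

$$X=\lambda_0+\sum_s e_{rs},\qquad Z=\sum_{i\in I}a_i+\nu',\qquad Y=X\cdot(S+Z)+\nu.$$

Here $S$ abbreviates a function of the parents of $Y$. The models differ in $S$ and in the equations of $a_i$, $i\in I$:

$$\text{Model 1:}\quad a_i=U_i+\sum_{s:\,i(s)=i}g_{rs},\qquad S=X+\lambda_{2h}+\sum_{i\in I}U_i;$$

$$\text{Model 2:}\quad a_i=U_i,\qquad S=\sum_{i\in I}U_i.$$

In both models, $X$ and the measured covariates are independent fair coins. Since $\sum_s(g_{rs}+e_{rs})=\lambda_0+\lambda_{2h}$, both give $S=\sum_{i\in I}a_i$, and hence $Y=X\nu'+\nu$. The measured distributions are therefore equal and positive.

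In neither model does $Z$ respond to $X$, and in both $E(Y_0)=1/4$. When $X$ is set to 1, $S+Z$ is a fair coin in Model 1 and equals $\nu'$ in Model 2. Thus $NDE(1,0;Y)$ is $1/4$ in the first model and $1/8$ in the second.

*Unit costs.* Let $m$ be the number of free covariates. Replace each $U_i$ by $m$ copies and each hidden root by $mk$ copies, all with the same children as the original. Make every node measurable, at unit cost. A satisfying set $J$ now gives a design with at most $m|J|+m\le 2m|J|$ variables.

Conversely, let $M$ be identifying. If $|M|\ge mk$, take $J=\{1,\dots,k\}$. Otherwise every formerly hidden root has an unmeasured copy, and we let $J$ index the $U_i$ whose copies all lie in $M$. The two models above, built on unmeasured copies, show that $J$ satisfies $\Phi$. In both cases $|J|\le|M|/m$.

An algorithm with factor $\rho$ therefore approximates (9) within $2\rho$. Since $n$ is polynomial in $N$, the theorem follows from the cited result with $\varepsilon/2$ in place of $\varepsilon$. □

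**Corollary 1** *The same lower bound applies to finding the cheapest design under any sound criterion that accepts all piecemeal designs. These include the split criterion and the criterion that accepts every identifying set.*

Indeed, such a criterion accepts only identifying sets, and its optimum is no larger than the piecemeal optimum.

### 3.6 Two-stage Adjustment: Formulation and Design

Suppose now that we require $W_1=W_3$. In exchange, condition (iii) and the set $W_2$ can be discarded.

**Definition 4** (*Two-stage design*)
A two-stage design is a pair of covariate sets $W\subseteq T$ such that

$$(X\perp\!\!\!\perp Y,Z\mid T)_H\qquad\text{and}\qquad(Y\perp\!\!\!\perp Z\mid W)_H.\tag{11}$$

In words, $T$ lets us emulate a trial of $X$, and $W$ deconfounds mediator and outcome within that trial. Every joint design qualifies, with $W=T$. So does $W=\emptyset$, $T=\{e\}$ in the simple diagram with $e\to X$ and $Y\leftrightarrow e\leftrightarrow Z$, where condition (iii) cannot be met at all.

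**Theorem 4** (*Two-stage identification and design*)
*Given a two-stage design, put $R_x(y,z,w)=\sum_{t\setminus w}P(y,z\mid x,t)P(t)$. Then*

$$E(Y_{x,Z_{x^*}})=\sum_{y,z,w}y\,R_x(y\mid z,w)\,R_{x^*}(z,w).\tag{12}$$

*If a two-stage design exists, a deterministic polynomial-time algorithm finds one that costs at most $4/3$ times the minimum.*

For joint designs, the optimization is a three-terminal multiway cut problem, for which the factor $4/3$ is known (Garg et al. 2004). In (11) the two cuts lie in different graphs. We use a simplex relaxation in the manner of Călinescu et al. (2000) and Ene et al. (2013), with a rounding rule built for this situation.

**Proof**
By the counterfactual reading of (11), $R_x$ is the distribution of $(Y_x,Z_x,W)$, and $E(Y_{xz}\mid w)=E(Y_x\mid Z_x=z,w)$. Substitution in (1) gives (12).

*The relaxation.* The *scope* of $v\in A$ consists of $v$ and its children in $H$ that lie in $A$. Give each $u\in A$ a number $t_u\in[0,1]$, and each $u\in B$ numbers $p_u,q_u\in[0,1]$ with

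$$p_u+q_u=1+t_u.$$

Require $t_X=1$. Require $(t,p,q)=(0,0,1)$ at $Y$, and $(t,p,q)=(0,1,0)$ at each member of $Z$. Give each $v\in A$ nonnegative numbers $\tau_v,\pi_v,\kappa_v,d_v$ with

$$\pi_v+\kappa_v+d_v=1+\tau_v,\qquad \pi_v,\kappa_v\ge\tau_v.\tag{13}$$

For every $u$ in the scope of $v$, require $t_u\in[\tau_v,\tau_v+d_v]$ and, if $u\in B$,

$$p_u\in[\pi_v,\pi_v+d_v],\qquad q_u\in[\kappa_v,\kappa_v+d_v].$$

Set $d_v=0$ unless $v$ is a covariate, and minimize $\sum_{v\in C\cap A}\mathrm{cost}(v)\,d_v$.

The optimum of this linear program is at most the cost of any design $(W,T)$. To see this, note that (11) disconnects $X$ from $Y,Z$ in $H[A;T]$, and $Y$ from $Z$ in $H[B;T]$. Assign $(t,p,q)=(1,1,1)$ to the component of $X$ in the first graph, $(0,0,1)$ to the component of $Y$ in the second, and $(0,1,0)$ to all other nodes. For $v\in T$, take $d_v=1$ and $\tau_v=\pi_v=\kappa_v=0$. For $v\notin T$, take $d_v=0$ and let $(\tau_v,\pi_v,\kappa_v)$ be the triple assigned to $v$. All constraints hold.

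*The rounding.* Take an optimal solution. Draw $\theta\in(0,1)$ with density $\frac83\min(\theta,\frac12)$. Give the label $\mathsf x$ to every node with $t>\theta$, and label the remaining nodes of $B$ as follows.

- If $\theta>\frac12$, draw $\sigma\in(0,\frac12)$ with density $8(\frac12-\sigma)$ and toss a fair coin. On heads, nodes with $p<\sigma$ receive $\mathsf y$ and the rest receive $\mathsf z$. On tails, nodes with $q<\sigma$ receive $\mathsf z$ and the rest receive $\mathsf y$.
- If $\theta\le\frac12$, draw $\eta$ uniformly from $(-\theta,\theta)$. Nodes with $\psi<\eta$ receive $\mathsf y$ and the rest receive $\mathsf z$, where

$$\psi=\begin{cases}-\theta&\text{if }p<\theta,\\ \theta&\text{if }q<\theta,\\ \varphi:=|p-\frac12|-|q-\frac12|&\text{otherwise.}\end{cases}$$

The first two cases of $\psi$ are exclusive, since $p+q\ge1$. The nodes $X$, $Y$ and those of $Z$ always receive $\mathsf x$, $\mathsf y$ and $\mathsf z$, respectively.

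Say that $v$ is *cut* if its scope contains both a node labeled $\mathsf x$ and a node not so labeled, or contains both labels $\mathsf y$ and $\mathsf z$. Nodes with $d_v=0$ are never cut. Let $T$ be the set of cut nodes, and let $W=T\cap B$. No edge of $H[A;T]$ joins a node labeled $\mathsf x$ to a node not so labeled, and no edge of $H[B;W]$ joins different labels. Hence $(W,T)$ is a two-stage design.

By Lemma 2 below, its expected cost is at most $4/3$ times the optimum. The labels depend only on the coin and on the positions of $\theta$, and of $\sigma$ or $\eta$, among the numbers $\frac12,t_u,p_u,q_u,\varphi_u$. We can thus enumerate polynomially many candidates and keep the cheapest valid design. □

**Lemma 2** *Each node $v$ is cut with probability at most $\frac43d_v$.*

**Proof**
Drop the subscript $v$, and note that (13) gives $\tau+d\le1$. Put

$$f(s)=(\tfrac12-s)_+,\qquad V(s)=\int_s^{s+d}f,\qquad \alpha=f(\pi),\qquad \beta=f(\kappa).$$

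By (13), $\alpha,\beta\le f(\tau)$, and $\alpha+\beta=d-\tau$ whenever both are positive.

If $\theta<\tau$, the whole scope is labeled $\mathsf x$. The event $\tau\le\theta\le\tau+d$ has probability $\frac43d-\frac83V(\tau)$. Write $\frac83F$ for the probability that $\theta>\tau+d$ and the scope contains both $\mathsf y$ and $\mathsf z$. It suffices to prove that $F\le V(\tau)$.

*Case 1: $\tau+d\ge\frac12$.* Put $\xi=\tau+d-\frac12$ and $\mu=f(\tau)$. Then $V(\tau)=\mu^2/2$ and $P(\theta>\tau+d)=\frac23(1-2\xi)$. Both labels can occur only if $\sigma\in[\pi,\pi+d]$ on heads, or $\sigma\in[\kappa,\kappa+d]$ on tails. Therefore

$$F\le(1-2\xi)\,[V(\pi)+V(\kappa)]=\tfrac12(1-2\xi)(\alpha^2+\beta^2).$$

This suffices if $\alpha+\beta\le\mu$. Otherwise both $\alpha$ and $\beta$ are positive, and $\alpha+\beta=\mu+\zeta$ with $\zeta=\xi-\tau\in(0,\mu]$. Since $\alpha,\beta\le\mu$, we have $\alpha^2+\beta^2\le\mu^2+\zeta^2$. Also $1-2\xi\le2\mu$ and $\zeta^2\le\xi\mu$. Hence

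$$(1-2\xi)(\mu^2+\zeta^2)\le(1-2\xi)\mu^2+2\xi\mu^2=\mu^2,$$

as required.

In the remaining cases $\tau+d<\frac12$. Let $\omega(\theta)$ be the largest difference between values of $\psi$ in the scope. Given $\theta\le\frac12$, the threshold $\eta$ separates these values with probability at most $\omega(\theta)/(2\theta)$. Adding the contribution of $\theta>\frac12$ gives

$$F\le V(\pi)+V(\kappa)+\tfrac12\int_{\tau+d}^{1/2}\omega(\theta)\,d\theta.\tag{14}$$

We will use the fact that $\varphi=-t$ whenever $p\le\frac12$.

*Case 2: $\pi+d\le\frac12$, or symmetrically $\kappa+d\le\frac12$.* Put $\delta=\pi-\tau$. Here $\kappa\ge\frac12$, so $V(\kappa)=0$, while $V(\tau)-V(\pi)=d\delta$. Every value of $\psi$ in the scope is $-\theta$ or $-t$. Thus $\omega\le d$ for $\theta\le\pi$, and $\omega\le\theta-\tau\le d+\delta$ for $\pi<\theta\le\pi+d$. For $\theta>\pi+d$, we have $\omega=0$.

The integrand in (14) is therefore supported on an interval of length $\delta$. It exceeds $d$ by at most $\delta$, and only on an interval of length at most $d$. The integral is at most $2d\delta$, and $F\le V(\tau)$.

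*Case 3: $\pi+d>\frac12$ and $\kappa+d>\frac12$.* Put

$$\bar p=\pi+d-\tfrac12,\qquad \bar q=\kappa+d-\tfrac12,\qquad \gamma=\tfrac12-\tau-d.$$

Then $\bar p+\bar q=\tau+d$, $\alpha=(d-\bar p)_+$, $\beta=(d-\bar q)_+$, and $\alpha+\beta\le d$. Throughout the scope,

$$-\bar q+(\bar p-d)_+\ \le\ \varphi\ \le\ \bar p-(\bar q-d)_+.\tag{15}$$

The upper bound is immediate if $p\ge\frac12$. If $p<\frac12$, then $\varphi\le-\tau$, whereas the bound equals $\min(\bar p,\,2\bar p-\tau)\ge-\tau$. The lower bound is symmetric. The interval (15) has length $2d-\alpha-\beta$.

The case $p<\theta$ in the definition of $\psi$ requires $\pi<\theta\le\frac12$, a range of length $\alpha$. When $\alpha>0$, the left end of (15) is $-(\tau+\alpha)$. The value $-\theta$ then extends the interval by at most $\frac12-\tau-\alpha=\gamma+d-\alpha$. The case $q<\theta$ is symmetric. The integral in (14) is therefore at most

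$$\gamma(2d-\alpha-\beta)+\alpha(\gamma+d-\alpha)+\beta(\gamma+d-\beta)=2\gamma d+(\alpha+\beta)d-\alpha^2-\beta^2.$$

Since $V(\pi)=\alpha^2/2$ and $V(\kappa)=\beta^2/2$, we conclude that

$$F\le\gamma d+\tfrac12(\alpha+\beta)d\le\gamma d+\tfrac12d^2=V(\tau).\qquad\square$$

### 3.7 Two-stage Adjustment: Optimality

In the three-terminal hypergraph cut problem, one deletes hyperedges of least total weight so that no two terminals remain connected. This problem is NP-hard (Dahlhaus et al. 1994). Under the Unique Games Conjecture, it is NP-hard to approximate within any constant below $4/3$ (Ene et al. 2013).

**Theorem 5** (*Optimality of the factor $4/3$*)
*In simple diagrams whose variables are all measurable, with nonnegative costs, it is NP-hard to find an identifying set that costs no more than the cheapest joint design. Under the Unique Games Conjecture, it is NP-hard to come within any constant factor below $4/3$ of that cost.*

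Since joint designs are two-stage designs, this lower bound matches Theorem 4, even for algorithms that use other estimands.

**Proof**
Name the terminals $X,Z,Y$, and draw $X\to Z\to Y$ and $X\to Y$. Make each other vertex a free covariate with arrows into $Z$ and $Y$. Make each hyperedge a root covariate, with arrows into its vertices and with cost equal to its weight.

The hyperedges of a cut, together with the free covariates, form a set $W_0$ for which $H[A;W_0]$ separates the three terminals. This is a joint design of the same cost. It remains to show that the hyperedges in an identifying set form a cut.

Suppose they do not. Take a shortest path of unmeasured hyperedges $\lambda_0,\dots,\lambda_h$ between distinct terminals, starting from the earlier terminal in the order $X,Z,Y$. Its interior vertices $v_1,\dots,v_h$ are not terminals. Set $v_j=\lambda_{j-1}+\lambda_j$ modulo 2, and let all unspecified variables be independent fair coins. Then $\lambda=\lambda_0$ is independent of the measured covariates. Both terminals can compute it from their parents, the later one as $\lambda_h+\sum_jv_j$.

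With $\nu,\nu'$ as in Theorem 3, each row below gives two models with the same positive measured distribution and different direct effects.

| Terminals | Common equations | Model 1 | Model 2 | $NDE(1,0;Y)$ |
|---|---|---|---|---|
| $X,Y$ | $X=\lambda$ | $Y=X+\nu$ | $Y=\lambda+\nu$ | $1/2$ and $0$ |
| $X,Z$ | $X=\lambda,\ Y=XZ+\nu$ | $Z=X+\nu'$ | $Z=\lambda+\nu'$ | $1/8$ and $1/4$ |
| $Z,Y$ | $Z=X+\lambda$ | $Y=X+Z+\lambda+\nu$ | $Y=\nu$ | $1/2$ and $0$ |

Hence the set is not identifying. □

## 4 Conclusions

The four-set criterion for natural direct effects presents two computational obstacles. The first is that deciding whether it applies is NP-complete. This obstacle comes from the form of the criterion, and splitting the shared set removes it while enlarging the class of diagrams covered.

The second is that its most economical designs cannot be matched efficiently, even within a factor $2^{(\log n)^{1-\varepsilon}}$, unless P = NP. This obstacle survives every sound extension of the criterion. Two-stage adjustment offers a compromise. It includes ordinary adjustment, covers some diagrams that the four-set criterion misses, and can be planned within $4/3$ of its optimal cost. Under the Unique Games Conjecture, any smaller constant is NP-hard to achieve.
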